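# Exact Bayesian Rates for Regression Models under a Supremum Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiang and Walker (2013) gave conditions for a posterior on conditional densities to be consistent in Hellinger distance, uniformly over a designed covariate. We prove a finite-sample contraction bound which contains their theorem up to numerical constants. It uses their two ingredients, prior mass and sums of square roots of prior probabilities, but requires them for only one component of the model at a time. As an application, a single prior attains the minimax rate $n^{-1/(2+d/\alpha+1/\beta)}$, with no logarithmic factor, when the smoothness $\alpha$ in the $d$ covariates and the smoothness $\beta$ in the response are unknown. If the true model is normal, the same prior attains the minimax rate $(\log n/n)^{1/(2+d/\alpha)}$. Anisotropic versions and matching lower bounds are included.

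*Keywords:* Adaptation, Conditional density, Exponential tilt, Fixed design, Hellinger distance, Posterior contraction

## 1. Introduction

Independent responses $y_i\sim f_0(\cdot|x_i)$ are observed at non-random points $x_1,\dots,x_n$ of a set $\mathcal X$. A prior $\Pi$ on conditional densities, which may depend on $n$ and on the design, gives the posterior

$$\Pi^n(A)=\frac{\int_A\prod_i f(y_i|x_i)\,\Pi(df)}{\int\prod_i f(y_i|x_i)\,\Pi(df)}.$$

We ask how fast $\Pi^n$ concentrates around $f_0$ in the distance

$$H_\infty(f,f_0)=\sup_x H(f(\cdot|x),f_0(\cdot|x)),\qquad H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2,$$

which controls prediction at every covariate value.

Xiang and Walker (2013, Theorem 1) proved consistency in $H_\infty$ for designs made of $N$ replicated sites. Their condition sets the evidence at one site against the prior mass of the whole model, and in their normal example this restricts $N$ to be of smaller order than $\sqrt n$. The closest later work is De Blasi and Walker (2016), on the supremum $L_1$ distance. They put independent densities on the sets of a partition, whose prescribed growth with $n$ governs the convergence of the posterior.

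More is known for distances averaged over $x$. Shen and Ghosal (2016) and Norets and Pati (2017) obtain adaptive rates up to logarithms, and Norets and Stenborg Petterson (2026) obtain the exact rate. The last paper also has a bound uniform in $(x,y)$, which is slower by a power of $n$. At a fixed $x$, Bertin et al. (2016) construct adaptive minimax estimators by non-Bayesian methods.

For a single curve or density, posterior rates in the supremum norm are given by Giné and Nickl (2011), Castillo (2014), Hoffmann et al. (2015), Yoo et al. (2017) and Naulet (2022). The minimax rate in that norm contains a logarithm, so bounding $H_\infty$ by a supremum over both $x$ and $y$ cannot give the exact rate for smooth conditional densities.

We enlarge the piecewise constant model by exponential tilts whose coefficients are functions of $y$. Theorem 1 shows that the error at $x$ is at most a constant times the weighted sum of the rates the coefficients would have if each were the only unknown. The response space and the priors of the components are general. Theorems 3 and 4 then show that one explicit prior attains the exact minimax rates stated in the abstract. We know of no earlier result giving the exact adaptive posterior rate for nonparametric conditional densities in this distance.

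Several ideas are borrowed. The square root sums and the martingale argument are due to Walker (2004), and tilted models go back to Anderson (1979). Bounding a supremum coefficient by coefficient follows Castillo (2014). Priors with a large atom at zero were used for this purpose by Hoffmann et al. (2015), and Yoo et al. (2017) study one scalar coefficient given the others in normal regression. The additional step here is to decouple infinite-dimensional coefficients in a general likelihood.

Section 2 sets out the model and the conditions. Section 3 gives the bounds for the posterior and the predictive density. Section 4 derives the minimax rates, Section 5 is a discussion, and the remaining proofs are in the Appendix.

## 2. Preliminaries

Densities are taken with respect to a $\sigma$-finite measure on an arbitrary response space. For a density $g$ and a bounded function $s$, write

$$g[s]=\frac{g\,e^{s}}{\int g\,e^{s}}.$$

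Let $K(g,g')=\int g\log(g/g')$ and $V(g,g')=\int g\log^2(g/g')$. The symbols $\mathrm P$ and $\mathrm E$ refer to $f_0$, with outer probabilities where needed. Until Section 4, $C$ denotes absolute constants.

Partition $\mathcal X$ into cells $C_1,\dots,C_N$, where $C_l$ contains $n_l\ge m\ge1$ design points, counted with multiplicity. Let $(\psi_\lambda)$ be a finite, possibly empty, family of functions on $\mathcal X$. Each $\psi_\lambda$ vanishes outside a subset of one cell, and this subset contains $m_\lambda\ge1$ design points. We require, for some $L\ge1$,

$$\sum_i\psi_\lambda(x_i)=0,\qquad \sum_i\psi_\lambda(x_i)\psi_{\lambda'}(x_i)=m_\lambda 1\{\lambda=\lambda'\},\qquad \sup_x\sum_\lambda|\psi_\lambda(x)|\le L. \tag{1}$$

By the Cauchy–Schwarz inequality, $\sum_i|\psi_\lambda(x_i)|\le m_\lambda$. The model is

$$f(\cdot|x)=g_l[\theta_x]\quad(x\in C_l),\qquad \theta_x(y)=\sum_\lambda\psi_\lambda(x)u_\lambda(y), \tag{2}$$

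where the $g_l$ are densities and $\|u_\lambda\|_\infty\le b$ for a given $b\ge0$. Thus $\|\theta_x\|_\infty\le\omega:=Lb$.

The cells are divided into $N_0$ groups, each containing at most $\kappa m$ design points. For a group $G$, the vector $(g_l)_{l\in G}$ has an arbitrary joint prior $\Pi_G$, with marginals $\Pi_l$. The coefficient $u_\lambda$ has prior $\Pi_\lambda$. Groups and coefficients are independent a priori.

In the first condition, $c_0\le1/10$ is a sufficiently small positive absolute constant.

**Condition A.** We have $(\kappa+L)\omega\le c_0$, and $f_0(y|x)\le e^bf_0(y|x')$ for all $y$ whenever $x,x'$ lie in the same cell.

Under this condition the true densities in $C_l$ have a common support. Let $g_l^*$ be the normalized geometric mean of the $f_0(\cdot|x_i)$, $x_i\in C_l$. For $x\in C_l$, put

$$\theta_x^*=\log f_0(\cdot|x)-\frac1{n_l}\sum_{x_i\in C_l}\log f_0(\cdot|x_i)$$

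on that support, and $\theta^*_x=0$ elsewhere. Then $f_0(\cdot|x)=g_l^*[\theta^*_x]$. Define the true coefficients and the remainder by

$$u_\lambda^*=\frac1{m_\lambda}\sum_i\psi_\lambda(x_i)\theta^*_{x_i},\qquad r_x=\theta_x^*-\sum_\lambda\psi_\lambda(x)u^*_\lambda .$$

Both $\theta_x^*$ and $u_\lambda^*$ are bounded by $b$. For a function $v$ of $y$, $\|v\|$ denotes its standard deviation under $g_l^*$, where $l$ is the cell concerned. We abbreviate $\theta_{x_i},\theta^*_{x_i}$ to $\theta_i,\theta_i^*$.

**Condition B.** There are $t>0$ and $\epsilon_\lambda\ge0$ such that, for every $G$ and $\lambda$,

$$\Pi_G\Big\{\sum_{l\in G}n_lK(g_l^*,g_l)\le t,\ \ \sum_{l\in G}n_lV(g_l^*,g_l)\le t\Big\}\ge e^{-t}, \tag{3}$$

$$\Pi_\lambda\{\|u-u^*_\lambda\|\le\epsilon_\lambda\}\ge\tfrac12e^{-m_\lambda\epsilon_\lambda^2}. \tag{4}$$

For the numerators, fix $\epsilon>0$ and set

$$S_l=\inf\sum_j\sqrt{\Pi_l(A_j)}\,e^{3m\operatorname{diam}(A_j)^2},\qquad S_\lambda=\inf\sum_j\sqrt{\Pi_\lambda(A_j)}\,e^{3m_\lambda\operatorname{diam}(A_j)^2}.$$

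The first infimum is over countable measurable covers of $\{g:H(g,g_l^*)>\epsilon\}$, with diameters in $H$. The second is over such covers of $\{u\ne0\}$, with diameters in $\|\cdot\|$.

The first lemma collects the properties of small tilts. It needs no bound on the densities or on their ratio.

**Lemma 1.** *Let $g,g^*$ be densities, $H=H(g,g^*)$, and let $\|\cdot\|$ be the standard deviation under $g^*$. If $\|s\|_\infty,\|s'\|_\infty\le\omega\le1/10$ and $v$ is bounded, then*

(i) $H/2\le H(g[s],g^*[s])\le2H$ *and* $H(g^*[s],g^*[s'])\le\|s-s'\|$;

(ii) $K(g^*[s],g[s])\le2K(g^*,g)$ *and* $V(g^*[s],g[s])\le3V(g^*,g)+K(g^*,g)$;

(iii) $\big|\mathrm{Var}_{g[s]}(v)-\|v\|^2\big|\le C\big(\omega\|v\|^2+\|v\|_\infty H\|v\|+\|v\|_\infty^2H^2\big)$;

(iv) $\big|\int v\,(g[s]-g^*[s])-\int v\,(g-g^*)\big|\le C\omega H\big(\|v\|+\|v\|_\infty H\big)$;

(v) $\big|\int v\,(g^*[s]-g^*[s'])-\mathrm{Cov}_{g^*}(v,s-s')\big|\le C\omega\|v\|\,\|s-s'\|$.

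*Proof.* See Appendix.

If the tilts were known, the likelihood ratio of group $G$ would be

$$R_G=\prod_{l\in G}\prod_{x_i\in C_l}\frac{g_l[\theta_i^*](y_i)}{f_0(y_i|x_i)}.$$

Its integral is bounded below as in Ghosal et al. (2000, Lemma 8.1).

**Lemma 2.** *Assume Conditions A and B, and let $\mathcal K_G$ be the set in (3). There is an event $\Omega$, with $\mathrm P(\Omega^c)\le4N_0/t$, on which $\int_{\mathcal K_G}R_G\,d\Pi_G\ge e^{-4t}$ for every $G$.*

*Proof.* See Appendix.

Since the tilts are bounded, the posterior is well defined almost surely on $\Omega$. Where it is undefined it may be assigned arbitrarily.

## 3. Contraction results

Assume Conditions A and B. We measure the error of a parameter by $D=D_1+D_2$, where

$$D_1=\max_lH(g_l,g_l^*),\qquad D_2=\sup_x\Big\{\|r_x\|+\sum_\lambda|\psi_\lambda(x)|\,\|u_\lambda-u_\lambda^*\|\Big\}.$$

Note that $D<\infty$ and $\|\theta_x-\theta_x^*\|\le D_2$. We shall show that the error in each component is at most a constant times its own rate, plus a small multiple of $D$. The base densities come first.

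**Lemma 3.** *For each group $G$, with $\Delta=\max_{l\in G}H(g_l,g_l^*)$,*

$$\mathrm E\big[1_\Omega\,\Pi^n\{\Delta>8\epsilon+C\kappa\omega D\}\big]\le e^{3t-m\epsilon^2}\sum_{l\in G}S_l .$$

*Proof.* Condition on all the coefficients and on the other groups. The conditional posterior is proportional to $R_Ge^{-\Xi}\,d\Pi_G$, where

$$\Xi=\sum_{l\in G}\sum_{x_i\in C_l}\{\Phi_l(\theta_i)-\Phi_l(\theta_i^*)\},\qquad \Phi_l(s)=\log\frac{\int g_le^s}{\int g_l^*e^s}.$$

With $w_i=\theta_i-\theta_i^*$, the $i$th term equals

$$\int_0^1\!\!\int w_i\,\big(g_l[\theta_i^*+\tau w_i]-g^*_l[\theta_i^*+\tau w_i]\big)\,d\tau .$$

Apply Lemma 1(iv). The leading terms $\int w_i(g_l-g_l^*)$ cancel, because $\sum_{x_i\in C_l}w_i=0$. As $\|w_i\|\le D_2$ and $\|w_i\|_\infty\le2\omega$, for $c_0$ small we get

$$|\Xi|\le C\kappa m\omega\Delta(D_2+\omega\Delta)\le m\Delta^2/32+\Gamma,\qquad \Gamma=Cm\kappa^2\omega^2D_2^2 .$$

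The number $\Gamma$ is fixed by the conditioning.

Since $H^2\le K$, we have $m\Delta^2\le t$ on $\mathcal K_G$. So on $\Omega$ the denominator is at least $e^{-5t-\Gamma}$. The numerator over $\{\Delta^2>64\epsilon^2+64\Gamma/m\}$ is at most $e^{-2m\epsilon^2-\Gamma}W$, where

$$W=\int_{\Delta>\epsilon}R_G\,e^{m\Delta^2/16}\,d\Pi_G\le\sum_{l\in G}\int_{H(g_l,g^*_l)>\epsilon}R_G\,e^{mH^2(g_l,g_l^*)/16}\,d\Pi_G .$$

A probability is at most its square root, so the conditional posterior probability of this set is at most $e^{3t-m\epsilon^2}\sqrt W$. This bound does not involve the conditioning variables, and so holds unconditionally. It remains to show that $\mathrm E\sqrt W\le\sum_{l\in G}S_l$.

Let $A$ be a set of densities of diameter $d$, choose $g'\in A$, and put $\delta=H(g',g_l^*)$. Build up $I=\int_{g_l\in A}R_G\,d\Pi_G$ one observation at a time. Observation $i$ multiplies the integral by $p_i(y_i)/f_0(y_i|x_i)$, where the predictive density $p_i$ depends only on the earlier observations. The square root of this factor has conditional mean

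$$1-\tfrac12H^2(p_i,f_0(\cdot|x_i))\le1.$$

If $x_i\in C_l$, then $p_i$ is a mixture of the $g[\theta_i^*]$, $g\in A$. By Lemma 1(i) and the convexity of Hellinger balls, $H(p_i,f_0(\cdot|x_i))\ge(\delta/2-2d)_+$. There are at least $m$ such observations, and $(\delta/2-2d)_+^2\ge\delta^2/8-4d^2$. Hence

$$\mathrm E\sqrt I\le\sqrt{\Pi_l(A)}\,e^{-m\delta^2/16+2md^2}.$$

On $A$, the square root of the weight $e^{mH^2(g_l,g_l^*)/16}$ is at most $e^{m(\delta^2+d^2)/16}$. Thus $A$ contributes at most $\sqrt{\Pi_l(A)}\,e^{3md^2}$ to $\mathrm E\sqrt W$. Sum over a cover and over $l$, and take infima. ∎

**Lemma 4.** *For each $\lambda$,*

$$\mathrm E\big[1_\Omega\,\Pi^n\{\|u_\lambda-u_\lambda^*\|>7\epsilon_\lambda+C\omega D\}\big]\le3S_\lambda^{2/3}.$$

*Proof.* Write $\psi_i=\psi_\lambda(x_i)$, $v=u_\lambda-u_\lambda^*$ and $\theta_i'=\theta_i-\psi_iv$. Let $g,g^*$ be the base densities of the cell of $\psi_\lambda$, and let $D'\le D$ be the value of $D$ when $u_\lambda$ is replaced by $u_\lambda^*$. Condition on every component except $u_\lambda$. This fixes $g$, the $\theta_i'$ and $D'$. The conditional posterior is proportional to $e^{\ell(v)}\,d\Pi_\lambda$, where

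$$\ell(v)=\sum_i\Big\{\psi_iv(y_i)-\log\int e^{\psi_iv}g[\theta_i']\Big\}.$$

Introduce the linear functional $Z(v)=\sum_i\psi_i\{v(y_i)-\mathrm Ev(y_i)\}$. By Taylor's theorem, for some $s_i$ on the segment from $\theta_i'$ to $\theta_i$,

$$\ell(v)=Z(v)-\sum_i\psi_i\int v\,(g[\theta_i']-g^*[\theta_i^*])-\frac12\sum_i\psi_i^2\,\mathrm{Var}_{g[s_i]}(v).$$

Since $\|v\|_\infty\le2\omega$, Lemma 1(iv) and (v) give

$$\int v\,(g[\theta_i']-g^*[\theta_i^*])=\int v\,(g-g^*)+\mathrm{Cov}_{g^*}(v,\theta_i'-\theta_i^*)+O\big(\omega D'\|v\|+\omega^2D'^2\big).$$

The first two terms vanish when summed against $\psi_i$. Indeed, $\sum_i\psi_i=0$ and $\sum_i\psi_i\theta_i'=m_\lambda u_\lambda^*=\sum_i\psi_i\theta_i^*$. Using Lemma 1(iii) for the variances, we obtain, for $c_0$ small,

$$\big|\ell(v)-Z(v)+\tfrac12m_\lambda\|v\|^2\big|\le Cm_\lambda\big(\omega\|v\|^2+\omega D'\|v\|+\omega^2D'^2\big)\le\tfrac1{12}m_\lambda\|v\|^2+\Gamma, \tag{5}$$

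where $\Gamma=Cm_\lambda\omega^2D'^2$.

Let $U$ be the prior average of $e^{Z(v)}$ over the ball $\{\|v\|\le\epsilon_\lambda\}$, and let

$$W=\int_{\|v\|>\epsilon_\lambda}e^{Z(v)-m_\lambda\|v\|^2/3}\,d\Pi_\lambda .$$

By (4) and (5), the denominator is at least $\frac12Ue^{-19m_\lambda\epsilon_\lambda^2/12-\Gamma}$. The numerator over $\{\|v\|^2>39\epsilon_\lambda^2+24\Gamma/m_\lambda\}$ is at most $We^{-39m_\lambda\epsilon_\lambda^2/12-\Gamma}$. The posterior probability of this set is therefore at most

$$2e^{-5m_\lambda\epsilon_\lambda^2/3}\,W/U, \tag{6}$$

which again is free of the conditioning variables.

If $\|w\|_\infty\le3b$, Taylor's theorem gives $\log\mathrm Ee^{Z(w)}=\frac12\sum_i\psi_i^2\mathrm{Var}_{g^*[s_i]}(w)$ for some $s_i$ with $\|s_i\|_\infty\le4\omega$. As $g^*[s_i]\le e^{8\omega}g^*\le\frac43g^*$,

$$\mathrm Ee^{Z(w)}\le e^{2m_\lambda\|w\|^2/3}. \tag{7}$$

By Jensen's inequality and (7), $\mathrm EU^{-1}\le e^{2m_\lambda\epsilon_\lambda^2/3}$. Bound the posterior probability by the cube root of (6) and apply Hölder's inequality. The expectation in the lemma is then at most

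$$\big(2e^{-m_\lambda\epsilon_\lambda^2}\big)^{1/3}\big(\mathrm E\sqrt W\big)^{2/3}. \tag{8}$$

For a set $A$ of diameter $d$, let $W_A=\int_Ae^{Z(v)-m_\lambda\|v\|^2/3}d\Pi_\lambda$, and let $v_0$ be the value of $v$ at some point of $A$. The Cauchy–Schwarz inequality, (7) and the parallelogram law give

$$\begin{aligned}(\mathrm E\sqrt{W_A})^2&\le\mathrm E\big[e^{Z(v_0/2)}\big]\,\mathrm E\big[e^{-Z(v_0/2)}W_A\big]\\&\le\int_A\exp\Big\{\frac{m_\lambda}3\big(2\|v_0/2\|^2+2\|v-v_0/2\|^2-\|v\|^2\big)\Big\}d\Pi_\lambda\\&=\int_Ae^{m_\lambda\|v-v_0\|^2/3}d\Pi_\lambda\le\Pi_\lambda(A)\,e^{m_\lambda d^2/3}.\end{aligned}$$

We may assume $S_\lambda\le1$. If $\|u_\lambda^*\|\le\epsilon_\lambda$, the point $u=0$ does not contribute to $W$, so $\mathrm E\sqrt W\le S_\lambda$. Otherwise $\mathrm E\sqrt W\le1+S_\lambda\le2$, and the ball in (4) excludes $0$, so that

$$e^{-m_\lambda\epsilon_\lambda^2}\le2\,\Pi_\lambda\{u\ne0\}\le2S_\lambda^2.$$

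In both cases (8) is at most $3S_\lambda^{2/3}$. ∎

The two lemmas combine to give the main result.

**Theorem 1.** *Assume Conditions A and B, and put*

$$\rho=\epsilon+\sup_x\Big\{\|r_x\|+\sum_\lambda|\psi_\lambda(x)|\,\epsilon_\lambda\Big\},\qquad \eta=e^{3t-m\epsilon^2}\sum_lS_l+3\sum_\lambda S_\lambda^{2/3}.$$

*Then, for every $n$,*

$$\mathrm E\,\Pi^n\{H_\infty(f,f_0)>32\rho\}\le4N_0/t+\eta .$$

*Proof.* Outside the exceptional sets of Lemmas 3 and 4,

$$D\le8\rho+C(\kappa+L)\omega D\le8\rho+D/2,$$

so $D\le16\rho$. By Lemma 1(i), $H_\infty(f,f_0)\le2D$. Hence

$$\mathrm E\big[1_\Omega\,\Pi^n\{H_\infty(f,f_0)>32\rho\}\big]\le\eta, \tag{9}$$

and Lemma 2 bounds $\mathrm P(\Omega^c)$. ∎

To recover Theorem 1 of Xiang and Walker (2013), let the cells be their $N$ sites, with one group, no $\psi_\lambda$, $b=0$ and $m=n/N$. Condition A is then automatic and the prior is arbitrary. In their notation, their prior mass condition gives (3) with $t$ a constant multiple of $n\tilde\epsilon_n^2$. Their covering sets have diameter at most $\epsilon_N$, so the choice $\epsilon=2\epsilon_N$ gives

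$$\eta\le e^{3t-n\epsilon_N^2/N}\sum_{l,j}\sqrt{\Pi(A_{\epsilon_N,l,j})}.$$

Up to numerical constants, $\eta\to0$ is their second condition, and the posterior concentrates within $64\epsilon_N$ at all sites. The passage from the sites to all $x$ is a hypothesis of their theorem.

The same rate holds for the predictive density $\widehat f(y|x)=\int f(y|x)\,\Pi^n(df)$.

**Theorem 2.** *Under the conditions of Theorem 1,*

$$\mathrm P\{H_\infty(\widehat f,f_0)>33\rho\}\le4N_0/t+\eta/\rho^2 .$$

*Proof.* Convexity of $H^2$ gives

$$H^2_\infty(\widehat f,f_0)\le(32\rho)^2+2\,\Pi^n\{H_\infty(f,f_0)>32\rho\}.$$

By (9) and Markov's inequality, the chance that $\Omega$ occurs and this posterior probability exceeds $\rho^2$ is at most $\eta/\rho^2$. ∎

## 4. Example

Let the response be real and let $\mathcal X=[0,1]^{d_1}\times\dots\times[0,1]^{d_p}$. The design is the Cartesian product of one design in each factor, with repetitions allowed. We assume that, for a fixed $a\ge1$ and some dyadic lengths $h_k$, every dyadic cube of side $h_k$ in factor $k$ holds a fraction between $h_k^{d_k}/a$ and $ah_k^{d_k}$ of that factor's design.

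The case $p=1$ covers scattered designs. It includes equally spaced, equally replicated sites, with $h_1$ of the order of the spacing. By the Chernoff bound, it also includes, with probability tending to one, independent covariates from a density bounded above and away from zero, with $h_1^{d_1}\asymp\log n/n$. Larger $p$ gives factorial designs, for which the smoothness may differ between factors.

Fix an integer $\bar\alpha\ge1$. Let $\alpha\in(0,\bar\alpha]^p$ and $\beta,B>0$, and put $\nu=\sum_kd_k/\alpha_k$. Write $\mathcal H(\alpha,B)$ for the functions on $\mathcal X$ whose Hölder norm of order $\alpha_k$ in factor $k$ is at most $B$, for each $k$ and all values of the other factors. Order one means Lipschitz. We consider two classes of true models.

* **Smooth class.** Each $f_0(\cdot|x)$ has support $[0,1]$, where its logarithm has Hölder norm of order $\beta$ at most $B$, and $\log f_0(y|\cdot)\in\mathcal H(\alpha,B)$ for $y\in[0,1]$. Set $\rho_n=n^{-1/(2+\nu+1/\beta)}$.
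* **Normal class.** Here $f_0(y|x)=\mathrm N(y|\mu(x),\sigma^2(x))$ with $\mu,\log\sigma\in\mathcal H(\alpha,B)$. Set $\rho_n=(\log n/n)^{1/(2+\nu)}$.

The design must be fine enough to resolve the rate:

$$h_k^{\alpha_k}\le\rho_n,\qquad k=1,\dots,p. \tag{10}$$

For $p=1$ and $h_1^{d_1}=O(\log n/n)$, this holds for large $n$ whatever $\alpha$ and $\beta$ are. From now on $n$ is large, and constants may depend on $a,\bar\alpha,\alpha,\beta,B$ and the dimensions.

The $\psi_\lambda$ are a design-based version of the multiwavelets of Alpert (1993). Norms on polynomials of degree at most $\bar\alpha$ are equivalent. So there is $j_*$, depending only on $\bar\alpha$ and the dimensions, such that any such polynomial on a dyadic cube is at least half its maximum modulus throughout some subcube $j_*$ levels lower. Consequently, on cubes of level at most $J_k=\log_2(1/h_k)-j_*$, its maximum modulus is at most $C$ times its root mean square over the design.

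Let $J_0=\lceil\sqrt{\log n}\,\rceil$. In factor $k$, let $\mathcal V_j$ be the piecewise polynomials of degree at most $\bar\alpha$ on the cubes of level $j$, with the empirical inner product.

* At level $J_0$, take an orthogonal basis of $\mathcal V_{J_0}$, cube by cube, which includes the indicators of the cubes.
* At each level $J_0<j\le J_k$, take an orthogonal basis of $\mathcal V_j\ominus\mathcal V_{j-1}$ whose members are each supported on one cube of level $j-1$.

Scale every function to have mean square one over the design points in its cube, and form tensor products across factors. The products of indicators define the cells, and the other products are the $\psi_\lambda$.

The $\psi_\lambda$ are bounded by $C$, and by orthogonality there are at most $n$ of them. At any $x$, at most $C$ of those of a given level $(j_1,\dots,j_p)$ are nonzero. So (1) holds, with

$$L\le C(\log n)^p,\qquad m_\lambda\asymp n2^{-\sum_kd_kj_k},\qquad N=n^{o(1)} .$$

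Each cell is its own group and $m=\min_ln_l\asymp n/N$, so $\kappa\le C$. Take $b=(\log n)^{-2p-1}$.

Let $\phi_1,\phi_2,\dots$ be the Legendre polynomials, of degrees $0,1,\dots$, orthonormal on $[0,1]$ and regarded as functions on $\mathbb R$. For an integer vector $z=(z_1,\dots,z_q)$ of any length $q\ge1$, put

$$\phi_z=\sum_{k\le q}z_k\phi_k,\qquad Q(z)\propto\prod_{k\le q}(3+|z_k|)^{-4}.$$

Since $\sum_{j\in\mathbb Z}(3+|j|)^{-2}\le7/9$, this defines a probability $Q$ with $\sum_z\sqrt{Q(z)}<\infty$. Discrete weights with summable square roots appear in Barron and Cover (1991). The prior uses an independent $z\sim Q$ for each component:

* $g_l\propto\exp(n^{-3}\phi_z)$, either on $[0,1]$ or on $\mathbb R$ according to a fair coin. We use $[0,1]$ whenever the function is not integrable on $\mathbb R$.
* $u_\lambda=0$ with probability $1-n^{-6}$. Otherwise $u_\lambda$ is $m_\lambda^{-1/2}\phi_z$, clipped to $[-b,b]$.

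This prior does not depend on $\alpha$, $\beta$, $B$, or on which class contains $f_0$.

**Lemma 5.** *Let $F\in\mathcal H(\alpha,C)$, let $F_\lambda=m_\lambda^{-1}\sum_i\psi_\lambda(x_i)F(x_i)$, and let $PF$ be the least squares fit of $F$ by the $\psi_\lambda$ and the cell indicators. Then*

$$|F_\lambda|\le C2^{-j_k\alpha_k}\ \text{ whenever }j_k>J_0,\qquad \|F-PF\|_\infty\le C\sum_kh_k^{\alpha_k}.$$

*The oscillation of $F$ on a cell is eventually smaller than any fixed power of $1/\log n$.*

*Proof.* If $j_k>J_0$, the $k$th factor of $\psi_\lambda$ is orthogonal to the Taylor polynomial of $F$ in that factor, which gives the first bound. Next, $P=P_1\cdots P_p$, where $P_k$ is the projection onto $\mathcal V_{J_k}$ in factor $k$. Each $P_k$ acts cube by cube, reproduces polynomials, and is bounded in the supremum norm by the norm comparison above. So $\|F-P_kF\|_\infty\le Ch_k^{\alpha_k}$, and the second bound follows by telescoping. Finally, the oscillation is at most $C\sum_k2^{-J_0\min(1,\alpha_k)}$. ∎

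### 4.1. Denominator

In the normal class, replace each $f_0(\cdot|x)$, for the proof only, by its normalized restriction to $T=[-\log n,\log n]$. This moves $f_0$ in $H_\infty$, and the law of the sample in total variation, by less than any fixed power of $1/n$. On $T$, $\log f_0$ is then a combination of $\phi_1,\phi_2,\phi_3$. Its coefficients are functions of $(\mu,\log\sigma)$ with derivatives bounded uniformly in $n$, so they belong to $\mathcal H(\alpha,C)$. Each $g_l^*$ is a normal density, with bounded mean and log variance, conditioned on $T$. In the smooth class, $g_l^*\le C$ on $[0,1]$.

Apply Lemma 5 to $\log f_0(y|\cdot)$ in the smooth class, and to its three coefficients in the normal class. Since $(\kappa+L)Lb\to0$ and $\phi_1,\phi_2,\phi_3$ are $O(\log^2n)$ on $T$, Condition A holds. By (10), we also have

$$\sup_x\|r_x\|\le C\rho_n,\qquad \|u_\lambda^*\|\le C2^{-j_k\alpha_k}\ \text{ whenever }j_k>J_0. \tag{11}$$

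We next check (3) with $t=n^{1-\delta}\rho_n^2$, for a sufficiently small fixed $\delta>0$. We use Jackson's theorem: a function with bounded Hölder norm of order $\beta$ on $[0,1]$ is uniformly within $Cq^{-\beta}$ of a polynomial of degree less than $q$.

In the smooth class, apply this to $\log g_l^*$ with $q=\lceil n^{1/(2\beta+1)}\rceil$. Round the Legendre coefficients of the polynomial, which are bounded, to multiples of $n^{-3}$. Since $|\phi_k|\le\sqrt{2k}$ on $[0,1]$, we obtain an atom $g$ of prior mass at least $e^{-Cq\log n}$ with $|\log(g_l^*/g)|\le Cq^{-\beta}$ on $[0,1]$. The inequality $e^{-s}-1+s\le s^2$, for $|s|\le1$, gives

$$K(g_l^*,g)\le V(g_l^*,g)\le Cq^{-2\beta}\le Cq/n.$$

As $n\rho_n^2$ exceeds $q\log n$ by a power of $n$, (3) follows.

In the normal class, rounding three coefficients gives a normal atom $g$ of mass at least $n^{-C}$ with $|\log(g_l^*/g)|\le1/n$ on $T$. Then $K$ and $V$ are at most $1/n$. Since $t$ grows as a power of $n$, (3) holds again.

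For (4) there are two choices of radius, and we let $\epsilon_\lambda$ be the smaller. Because of the atom at zero, $\|u_\lambda^*\|$ is always admissible. For the other, let $c_k$ be the Legendre coefficients of $u_\lambda^*$, and let $z_k$ be the integer nearest to $\sqrt{m_\lambda}\,c_k$. Clipping can only bring $m_\lambda^{-1/2}\phi_z$ pointwise closer to $u_\lambda^*$, because $|u_\lambda^*|\le b$.

In the smooth class, $u_\lambda^*=m_\lambda^{-1}\sum_i\psi_\lambda(x_i)\log f_0(\cdot|x_i)$ has Hölder norm at most $B$ on $[0,1]$. Jackson's theorem gives $\sum_{k\ge s}c_k^2\le Cs^{-2\beta}$. Take $z$ of length $q=\lceil m_\lambda^{1/(2\beta+1)}\rceil$. The squared $L_2(g_l^*)$ error is at most $Cq/m_\lambda$. Concavity of the logarithm on each block $s\le k<2s$ gives

$$-\log Q(z)\le C+4\sum_{s=2^i\le q}s\log\{4+C(q/s)^{\beta+1/2}\}\le Cq .$$

Hence the radius $C\{(q+\log n)/m_\lambda\}^{1/2}$ is admissible.

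In the normal class take $q=3$. The squared error is at most $C/m_\lambda$ and $Q(z)\ge n^{-C}$, so $C(\log n/m_\lambda)^{1/2}$ is admissible.

Put $w_\lambda=n\rho_n^\nu/m_\lambda$, and let $\gamma=\beta/(2\beta+1)$ in the smooth class and $\gamma=1/2$ in the normal class. Substituting the value of $\rho_n$, we find in both cases

$$\epsilon_\lambda\le C\rho_n\big(w_\lambda^{\gamma}+w_\lambda^{1/2}\big),\qquad w_\lambda\le C\prod_k\big(\rho_n2^{j_k\alpha_k}\big)^{d_k/\alpha_k}. \tag{12}$$

### 4.2. Numerator

The priors are discrete, so we can cover by single atoms and a null set. This gives $S_l\le C$ and $S_\lambda\le Cn^{-3}$. Choose $\epsilon^2=4t/m$. Since $N=n^{o(1)}$,

$$\epsilon=o(\rho_n),\qquad N_0/t\to0,\qquad \eta\le CNe^{-t}+C/n=o(\rho_n^2). \tag{13}$$

It remains to add up the radii at a point $x$. For a level $j=(j_1,\dots,j_p)$, put $\xi_j=\max_k\rho_n2^{j_k\alpha_k}$. By (12), the levels with $\xi_j\le1$ contribute geometric series with total at most $C\rho_n$.

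Suppose that $2^{i-1}<\xi_j\le2^i$ with $i\ge1$. The maximizing $k$ has $j_k>J_0$, so (11) gives $\epsilon_\lambda\le C\rho_n2^{-i}$. Interpolating with (12), with weight $\tau=1/(2+\nu)$,

$$\epsilon_\lambda\le C\rho_n2^{-(1-\tau)i}\big(w_\lambda^{\tau\gamma}+w_\lambda^{\tau/2}\big).$$

Summing the geometric series in each $j_k$, these levels contribute at most $C\rho_n2^{-(1-\tau)i+\tau\nu i/2}=C\rho_n2^{-i/2}$. This is summable in $i$. With (11) and (13), we have $\rho\le C\rho_n$. We may enlarge $\epsilon$ to $\rho_n$, which preserves this bound and the bound on $\eta$, and makes $\rho\ge\rho_n$. Theorems 1 and 2 now give the following result.

**Theorem 3.** *Let $\mathcal F_0$ be the smooth class or the normal class, for any $\alpha\in(0,\bar\alpha]^p$ and $\beta,B>0$, and assume (10). For the prior above there is $M<\infty$ such that*

$$\sup_{f_0\in\mathcal F_0}\mathrm E\,\Pi^n\{H_\infty(f,f_0)>M\rho_n\}\to0,\qquad \sup_{f_0\in\mathcal F_0}\mathrm P\{H_\infty(\widehat f,f_0)>M\rho_n\}\to0 .$$

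Neither rate can be improved, even if the class is known.

**Theorem 4.** *In the setting of Theorem 3 there is $c>0$ such that, for large $n$, every estimator $\widetilde f$ satisfies*

$$\sup_{f_0\in\mathcal F_0}\mathrm P\{H_\infty(\widetilde f,f_0)\ge c\rho_n\}\ge1/2 .$$

*Proof.* See Appendix.

## 5. Discussion

Prior mass and square root sums are enough to give exact rates in $H_\infty$, provided they are applied to one component at a time. Orthogonality removes the first-order interaction between components, and the bound on the tilts makes the rest a small fraction of the total error. Replication is not needed, and there may be $n$ distinct design points. For the Lipschitz normal mean considered by Xiang and Walker (2013), the prior of Section 4 gives the rate $(\log n/n)^{1/3}$, and the variance may also depend on $x$.

The two classes differ in the price of the supremum. Controlling all coefficients simultaneously adds a multiple of $\log n$ to the logarithmic prior cost of each. This determines the rate when a coefficient is finite-dimensional. In the smooth class, the cost of a coefficient at the critical resolution is already a power of $n$, so uniformity in $x$ and adaptation affect only the constant.

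The method has limitations. Condition A excludes models whose support moves with $x$ inside a cell. Adaptation in $x$ extends only up to the chosen order $\bar\alpha$, although there is no restriction on $\beta$. Finally, the prior depends on the sample size and the design.

## 6. Appendix

**Proof of Lemma 1.** Let $I=\int ge^s$ and $I^*=\int g^*e^s$. The weights $e^s/I$ and $e^s/I^*$ lie in $[e^{-2\omega},e^{2\omega}]$. Since $\mathrm{Var}_g(v)=\min_c\int(v-c)^2g$, tilting changes a variance by a factor in the same interval. Also,

$$|I-I^*|=\Big|\int(e^s-1)(g-g^*)\Big|\le2(e^\omega-1)H. \tag{14}$$

(i) We have $\min_c\int(\sqrt g-c\sqrt{g^*})^2=H^2-H^4/4\in[H^2/2,H^2]$. Tilting both densities by $s$ inserts the weight $e^s/I$ into this minimum, which gives the first claim. For the second, put $s_\tau=s'+\tau(s-s')$. The derivative of $\sqrt{g^*[s_\tau]}$ in $\tau$ has $L_2$ norm $\frac12\mathrm{Var}_{g^*[s_\tau]}(s-s')^{1/2}\le\|s-s'\|$.

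(ii) For densities $p,p'$,

$$K(p,p')=\min_{c>0}\int\Big\{p\log\frac{p}{cp'}-p+cp'\Big\}.$$

Take $p=g^*[s]$, $p'=g[s]$ and $c=I/I^*$. The integrand becomes $e^s/I^*$ times the nonnegative function $g^*\log(g^*/g)-g^*+g$, which proves the first bound. Next, $\log(p/p')=\log(g^*/g)+\log(I/I^*)$, and $|\log(I/I^*)|\le H/2$ by (14). So $V(p,p')\le2e^{2\omega}V(g^*,g)+H^2/2$, and $H^2\le K(g^*,g)$.

(iii) The standard deviation of $v$ under $g$ is the minimum of $\|(v-c)\sqrt g\|_2$ over $|c|\le\|v\|_\infty$. It therefore differs from $\|v\|$ by at most $2\|v\|_\infty H$. Combine this with the effect of tilting on variances.

(iv) We may center $v$ under $g^*$, which at most doubles $\|v\|_\infty$. By (14), the function

$$g[s]-g^*[s]-(g-g^*)=(g-g^*)(e^s/I-1)+g^*e^s(1/I-1/I^*)$$

has modulus at most $C\omega(|g-g^*|+Hg^*)$. Now $\int|v|g^*\le\|v\|$. Moreover,

$$|g-g^*|\le2\sqrt{g^*}\,|\sqrt g-\sqrt{g^*}|+(\sqrt g-\sqrt{g^*})^2,$$

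so $\int|v||g-g^*|\le2\|v\|H+\|v\|_\infty H^2$.

(v) The integral equals $\int_0^1\mathrm{Cov}_{g^*[s_\tau]}(v,s-s')\,d\tau$. The quadratic form $\mathrm{Var}_{g^*[s_\tau]}-\mathrm{Var}_{g^*}$ has modulus at most $C\omega\|\cdot\|^2$, and polarization gives the claim. ∎

**Proof of Lemma 2.** Let $\widetilde\Pi$ be $\Pi_G$ conditioned on $\mathcal K_G$, and let $Y=\int\log R_G\,d\widetilde\Pi$. This is a sum of independent variables. By Lemma 1(ii) and Jensen's inequality, $\mathrm EY\ge-2t$ and $\mathrm{Var}\,Y\le4t$. Chebyshev's inequality gives $\mathrm P(Y<-3t)\le4/t$. When $Y\ge-3t$, Jensen's inequality and (3) give

$$\int_{\mathcal K_G}R_G\,d\Pi_G\ge e^{-t}e^Y\ge e^{-4t}.$$

Take a union bound over the groups. ∎

**Proof of Theorem 4.** We use Fano's method in the following form (Tsybakov, 2009, Theorem 2.5). Suppose that $J+1$ models are pairwise at distance at least $2s$, and that each sample law has Kullback–Leibler divergence at most $(\log J)/16$ relative to the first. If $J$ is large, every estimator errs by at least $s$, with probability at least $1/2$, under one of these models.

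Tile $\mathcal X$ by boxes which are products of dyadic cubes with sides in $[\rho_n^{1/\alpha_k},2\rho_n^{1/\alpha_k})$. The number of boxes is of order $\rho_n^{-\nu}$. By (10), each holds at most $Cn\rho_n^\nu$ design points. For a given box, let $\chi$ be a fixed smooth bump, with values in $[0,1]$, rescaled to be supported in the box and equal to one at its center. Then $\rho_n\chi\in\mathcal H(\alpha,C)$. Let $c_1>0$ be a small constant.

For the normal class, take $\sigma=1$, and either $\mu=0$ or $\mu=c_1\rho_n\chi$ for one of the boxes. These models are separated in $H_\infty$ by a constant multiple of $c_1\rho_n$. Their divergences relative to $\mu=0$ are at most $Cc_1^2n\rho_n^{2+\nu}=Cc_1^2\log n$, while $\log J\asymp\log n$.

For the smooth class, fix one box and let $q=\lceil\rho_n^{-1/\beta}\rceil$. Let $\varphi\neq0$ be smooth, supported in $(0,1)$, and of integral zero. For $w\in\{0,1\}^q$, put

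$$f_w(y|x)=1+c_1\rho_n\chi(x)\sum_{j=1}^qw_j\,\varphi(qy-j+1),\qquad y\in[0,1].$$

The relevant Hölder norms of $f_w-1$, and hence of $\log f_w$, are $O(c_1)$. So $f_w$ belongs to the class. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are $J\ge2^{q/8}$ vectors which differ from each other and from $0$ in at least $q/8$ coordinates. At the center of the box, the corresponding densities are separated in $H$ by a constant multiple of $c_1\rho_n$. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence, the sample divergences relative to $w=0$ are at most $Cc_1^2n\rho_n^{2+\nu}\le Cc_1^2q$.

In both cases Fano's method applies once $c_1$ is small enough. ∎
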